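# RULE PRIORITIES AND THE SIZE OF ANALOG NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. There are programs with $q$ partially ordered rules, and sufficiently long rule bodies, whose consequence operator needs $2^{\Omega(q^{1/3})}$ neurons in a single hidden layer. This holds for tanh and every other activation function definable in an o-minimal structure, with arbitrary real weights and no margin. For tanh the exponent is optimal up to a factor $O(\log^2 q)$.

## 1. INTRODUCTION

The $C\text{-}IL^2P$ system [2] translates a logic program into a network with one hidden tanh neuron per rule, however long the rule bodies are. D'Avila Garcez, Broda and Gabbay [1] add a superiority relation in the sense of Nute [16]. They encode linear orders and one family of partial orders without new neurons, and give an example that their construction does not cover. Could a better translation handle every partial order with a number of hidden neurons polynomial in the number of rules?

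We show that it cannot. Fix an activation function definable in an o-minimal structure, such as tanh. Allow arbitrary real weights, and require only that the output potentials have the right signs after one feedforward pass. Then some programs with $q$ rules and sufficiently long bodies need $2^{\Omega(q^{1/3})}$ hidden neurons (Theorem 3.3). For tanh, $2^{O(q^{1/3}\log^2q)}$ always suffice (Theorem 3.4). Moreover, $q$ rules with sufficiently long disjoint bodies always need $q$ hidden neurons (Theorem 3.1), so the number used in [1] for linear orders is optimal.

The closest earlier result is the sign-rank bound of Razborov and Sherstov [17] for the Minsky–Papert function [14], which we use. Sign-rank has given exponential lower bounds for threshold and ReLU networks whose first-layer weights are restricted [17, 15, 13]. Li, Reichman, Williams and Wu [10] reduce sigmoid networks with small integer weights to the threshold case. For one hidden layer of sigmoids with unrestricted weights, they prove a lower bound of $\Omega(n/\log n)$ on $n$ inputs. Exponential bounds with unrestricted weights are known for mean-square approximation on continuous domains [6, 19], but these do not constrain signs on Boolean inputs. Our main step, Theorem 3.2, makes sign-rank apply to analog neurons with unrestricted weights. Like [1], we count neurons against rules, and we claim no new bound in terms of the number of inputs.

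Section 2 fixes the model. Section 3 proves the bounds, first for linear orders and then for partial orders. Section 4 states what remains open.

## 2. PROGRAMS AND NETWORKS

Let $\mathcal P_\succ$ be an extended program with an acyclic superiority relation. A rule is *applicable* in an interpretation $I$ if its body is true. Following [1, Definition 3.1], we let $T_{\mathcal P_\succ}(I)$ consist of the heads of those applicable rules that have no applicable superior rule with the complementary head.

A *network* has $s$ hidden neurons with activation function $h:\mathbb R\to\mathbb R$. Their potentials form a vector $z\in\mathbb R^s$, which is an arbitrary affine function of the input truth values. The output neuron of a literal $x$ has potential
$$\Phi(z)=a_0+\sum_{j=1}^s a_jh(z_j).$$
The network *computes* $x$ if $\Phi>0$ exactly when $x\in T_{\mathcal P_\succ}(I)$, and it computes $T_{\mathcal P_\succ}$ if it computes every head. This asks less than the activation levels $\pm A_{min}$ of [1]. There are finitely many interpretations, so by lowering $a_0$ slightly we may assume that $\Phi$ is nonzero on all of them.

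**Definition 2.1.** *The function $h$ is* tame *if it is definable in an o-minimal expansion of the real field, that is, one in which every definable subset of $\mathbb R$ is a finite union of points and intervals.*

**Example 2.1.** *The real field with exponentiation is o-minimal [18]. Hence the activation $2/(1+e^{-\beta t})-1$ of [1] is tame. So are the logistic, step, ReLU, softplus and Gaussian functions.*

We fix a tame $h$ and such a structure. A *definable family* is obtained by varying the real parameters in one formula. We use three standard facts [4].

- **(O1)** In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.
- **(O2)** A definable family of sets has finite VC dimension. Hence, by [5], for every $\varepsilon>0$ there is an $M$ with the following property. Under any finitely supported probability measure, there are at most $M$ members such that every member differs from one of them on a set of measure at most $\varepsilon$.
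- **(O3)** For each $g$, a definable function on an open set is $C^g$ outside a relatively closed null set. That set, and the derivatives, are definable uniformly in the parameters.

**Lemma 2.1.** *For every definable family of subsets of $[0,1]^d$ and every $\delta>0$, there is a $\rho>0$ such that each member of measure at least $\delta$ contains a closed axis-parallel cube of side $\rho$.*

*Proof.* Let $U_0$ be a member, and put $U_i=\{c: c+[0,\rho]e_i\subseteq U_{i-1}\}$. By (O1), each line parallel to $e_i$ meets $U_{i-1}$ in at most $M$ intervals, with $M$ independent of $U_0$ and $\rho$. Each step therefore loses measure at most $M\rho$, and $U_d\neq\emptyset$ when $dM\rho<\delta$. ∎

## 3. THE COST OF METALEVEL PRIORITIES

The hard programs enlarge the platypus example [1, Example 3.4]. There are several reasons for a conclusion, and each has its own exceptions.

**Example 3.1.** *For $1\le i\le k$ and $1\le j\le16k^2$, the program $\mathcal P(k,m)$ contains*
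$$r_i:\ A_i\to x,\qquad r_{ij}:\ B_{ij},C_{ij}\to\neg x,\qquad r_{ij}\succ r_i .$$
*Here $A_i$ is an atom, $B_{ij}$ and $C_{ij}$ are conjunctions of $m$ atoms, and all these atoms are distinct. There are $q=16k^3+k$ rules. When every $A_i$ is true, $x$ fails to be derived exactly when $\bigwedge_i\bigvee_j(B_{ij}\wedge C_{ij})$ holds.*

Against threshold neurons, one can fix most inputs at random and discard the neurons that become constant, as in [8]. An analog neuron cannot be discarded in this way, since large output weights can cancel its main part and amplify what is left. We will instead use the fixed inputs to obtain continuous freedom in the hidden potentials.

**Notation:** Let $f:\{0,1\}^d\to\{-1,1\}^n$. Take $d$ disjoint *blocks* of $m$ atoms, and let $f^{(m)}$ be $f$ applied to the conjunctions of the blocks. A network *realizes* $f^{(m)}$ if its $n$ output potentials have these signs. A *partition* divides $[d]=\{1,\dots,d\}$ into a *live* set $\Lambda$ and a *dead* set $D$. For $\xi\in\{0,1\}^\Lambda$, let $f_\Lambda(\xi)$ be the value of $f$ when argument $i$ is $1-\xi_i$ for live $i$, and $0$ for dead $i$.

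Fox, Kwan and Spink [7] showed that a definable set containing many subset sums must contain a segment. The next lemma is in that spirit, but we need a long box with prescribed directions.

**Lemma 3.1.** *Fix $s,d,n$ and $R\ge1$, and let $m$ be sufficiently large. For every network with $s$ hidden neurons that realizes $f^{(m)}$, there are $v_1,\dots,v_d\in\mathbb R^s$ such that each partition admits a $z^0\in\mathbb R^s$ with*
$$\operatorname{sign}\Phi\Big(z^0+\sum_{i\in D}c_iv_i+\sum_{i\in\Lambda}\xi_iv_i\Big)=f_\Lambda(\xi)\tag{1}$$
*for all $c\in[-R,R]^D$ and $\xi\in\{0,1\}^\Lambda$. Here $\Phi$ is the vector of output potentials.*

*Proof.* We will choose an integer $L$, then $\varepsilon>0$, then $m$. Let $z^*$ be the vector of hidden potentials when all atoms are true. Making atom $l$ false adds a vector $w_l$.

Let $\mathcal U$ be the definable family of all translates of the sets $\{z:a_0+\sum_ja_jh(z_j)>0\}$, for all real $a_0,\dots,a_s$. Given $D$, put $Z=\sum_l\zeta_lw_l$, where $l$ runs over the atoms of the dead blocks and the $\zeta_l\in\{0,1\}$ are independent fair bits. Define
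$$\|v\|_D=\sup_{U\in\mathcal U}\big|\Pr[Z+v\in U]-\Pr[Z\in U]\big|.$$
This is subadditive, because $\mathcal U$ is closed under translation.

*Choice of the $v_i$.* Apply (O2) to the law of $Z$. For each of the $M$ sets $U$ obtained, Bessel's inequality allows at most $\varepsilon^{-2}$ atoms with $|\mathbb E[1_U(Z)(2\zeta_l-1)]|>\varepsilon$. For every other atom $l$ of a dead block, this quantity is at most $2\varepsilon$ for all $U\in\mathcal U$. With $Z'=Z-\zeta_lw_l$, that means
$$\big|\Pr[Z'+w_l\in U]-\Pr[Z'\in U]\big|\le4\varepsilon .$$
Averaging this for $U$ and $U-w_l$ gives $\|w_l\|_D\le4\varepsilon$. Thus, if $m>2^dM/\varepsilon^2$, each block $i$ has an atom whose vector $v_i$ satisfies $\|v_i\|_D\le4\varepsilon$ for every $D\ni i$.

*Integer coefficients.* Fix a partition and consider (1) with $z^*+Z$ in place of $z^0$. For $c=0$ it holds whenever every dead block contains a false atom, which fails with probability at most $d2^{-m}$. By subadditivity, for a given output, $\xi$ and $c\in\{0,\dots,L\}^D$, it fails with probability at most $d2^{-m}+4dL\varepsilon$. Choose $\varepsilon$ and $m$ so that
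$$n2^d(L+1)^d(d2^{-m}+4dL\varepsilon)<1 .$$
Then some value of $Z$ works for all of these at once. Fix it.

*Real coefficients.* Let $V$ be the set of $c\in[0,L]^D$ for which (1) holds for every $\xi$. It contains all the integer points. The set $V/L$ and its complement in $[0,1]^D$ lie in a definable family that depends only on $h,s,d,n$. By Lemma 2.1, one of them contains a cube of side $\rho$, where $\rho$ is independent of $L$. Choose $L\ge2R/\rho$ at the outset. Then $V$ or its complement contains a cube of side $2R$. This cube contains an integer point, so it lies in $V$. Absorb its centre into $z^0$. ∎

### 3.1. Linearly Ordered Rules.

The lemma already shows that one neuron per rule is necessary, for linear orders as for any other.

**Theorem 3.1.** *Let $h$ be tame, and let $m$ be sufficiently large in terms of $h$ and $q$. If the $q$ rules of $\mathcal P_\succ$ have pairwise disjoint bodies of $m$ atoms, then every network computing $T_{\mathcal P_\succ}$ has at least $q$ hidden neurons.*

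*Proof.* Suppose $s<q$. Apply Lemma 3.1 with the bodies as blocks and $R=1$. The $v_i$ are linearly dependent, so some $v_i$ equals $\sum_{i'\ne i}c_{i'}v_{i'}$ with all $|c_{i'}|\le1$. Take $\Lambda=\{i\}$. The point $z^0+v_i$ then occurs in (1) both with $\xi_i=0$ and with $\xi_i=1$. In the first case rule $i$ alone is applicable and its head is derived. In the second nothing is derived. This is a contradiction. ∎

### 3.2. Marking the Live Blocks.

We next show that, apart from a few marked exceptions, the dead weights of a neuron control its live weights. The algorithm below is the halving algorithm of online learning (see [11]), modified to learn only from mistakes on dead coordinates.

Let $w_j=(w_{ij})_{i\in[d]}$, for $j\in W$, be at most $s$ points of $\mathbb R^d$. A *test* is a pair $(i,\eta)$, where $i\in[d]$ and $\eta$ is any of the numbers $|w_{i'j}-w_{i'j'}|$, including $0$. Its *classes* are the components of the graph on $W$ that joins $j$ to $j'$ when $|w_{ij}-w_{ij'}|\le\eta$. Fix an order of the tests in which $\eta$ does not increase.

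- **Marking Algorithm** (for a partition and an index $j\in W$)

1. Set $V=W$ and $J_j=\emptyset$.
2. For each test $(i,\eta)$ in turn:

   (a) Predict the class with the most members of $V$, breaking ties by a fixed rule;

   (b) If $j$ is not in that class and $i$ is live, add $i$ to $J_j$;

   (c) If $j$ is not in that class and $i$ is dead, intersect $V$ with the class of $j$.

**Lemma 3.2.** *(a) If $i\in\Lambda\setminus(J_j\cup J_{j'})$, then $|w_{ij}-w_{ij'}|\le s\max_{i'\in D}|w_{i'j}-w_{i'j'}|$, where an empty maximum is $0$.*

*(b) For a uniformly random partition and an integer $t\ge1$, $\Pr[|J_j|\ge t]\le s(3/4)^t$.*

*Proof.* (a) Let $\delta$ be the maximum. The indices $j,j'$ share a class in every dead test with $\eta\ge\delta$. Their two runs therefore have the same $V$, and make the same prediction, at the test $(i,\delta)$. This prediction is correct for both. So they share a class of $(i,\delta)$, and $|w_{ij}-w_{ij'}|\le(s-1)\delta$.

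(b) The run consults the status of a coordinate only after a wrong prediction. The statuses, in the order in which they are first consulted, are independent fair coins. Extend this sequence by dummy coins. Each dead coordinate consulted at least halves $V$, and $V$ always contains $j$. So $|J_j|\ge t$ forces the number $X$ of dead coins among the first $t$ to be at most $\log_2s$. By Markov's inequality, this has probability at most $s\,\mathbb E[2^{-X}]=s(3/4)^t$. ∎

Write $v_{ij}$ for coordinate $j$ of $v_i$.

**Lemma 3.3.** *There is a $K=K(d,s)$ such that, for any $v_1,\dots,v_d\in\mathbb R^s$, at least $3/4$ of the partitions admit*

- *sets $J_1,\dots,J_s\subseteq\Lambda$ with $2^{|J_j|}\le(8ds^2)^6$;*
- *vectors $p,p'\in\sum_{i\in D}[-K,K]v_i$ and numbers $\theta_1,\dots,\theta_s\in[-2,2]$;*
- *$K$-Lipschitz functions $\phi_i:\mathbb R\to[-K,K]$ for $i\in\Lambda$,*

*such that, for every $j$,*
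$$p'_j=p_j\theta_j,\qquad v_{ij}=p_j\phi_i(\theta_j)\quad\text{for } i\in\Lambda\setminus J_j.\tag{2}$$

*Proof.* Multiply the $v_i$ in turn by factors from $\{1,25,\dots,25^{ds}\}$ so that, for each $j$, any two nonzero numbers $|v_{ij}|$ differ by a factor of at least $5$. This is possible because each earlier entry excludes at most one factor. It suffices to treat the rescaled vectors.

*The sets.* Let $J_j^0$ consist of the live $i$ with $|v_{ij}|>\max_{i'\in D}|v_{i'j}|$. It has $t$ or more elements only if the $t$ largest entries are live, which has probability at most $2^{-t}$.

For each $\pi\in[d]$, run the Marking Algorithm on the points $w_{ij}=v_{ij}/v_{\pi j}$, with $W=\{j:v_{\pi j}\ne0\}$. These points do not depend on the partition. Call the resulting sets $J_j^\pi$. For $t=\lceil3\log_2(8ds^2)\rceil$, the probability that any $J_j^0$ or $J_j^\pi$ has $t$ or more elements is at most $(s+ds^2)(3/4)^t\le1/4$. Fix a partition for which none has.

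Put $p=\sum_{i\in D}v_i$. If $v_{ij}=0$ for all dead $i$, take $J_j=J_j^0$ and $\theta_j=0$. Then (2) holds for any $p'$ and $\phi_i$, so we disregard such $j$. For the others, let the *pivot* $\pi(j)$ be the dead $i$ with the largest $|v_{ij}|$, and put
$$J_j=J_j^0\cup J_j^{\pi(j)},\qquad u_{ij}=v_{ij}/p_j.$$
The rescaling gives $u_{\pi(j)j}\in[4/5,4/3]$ and $\sum_{i\in D}|u_{ij}|\le5/3$. It also gives $|u_{ij}|\le4/15$ for dead $i\ne\pi(j)$. Moreover, $|u_{ij}|\le u_{\pi(j)j}$ for all $i\notin J_j$.

*Comparing two neurons.* Let $\delta_{jj'}=\max_{i\in D}|u_{ij}-u_{ij'}|$. We claim that
$$|u_{ij}-u_{ij'}|\le5s\,\delta_{jj'}\qquad\text{for } i\in\Lambda\setminus(J_j\cup J_{j'}).\tag{3}$$
If the pivots differ, then $\delta_{jj'}\ge8/15$, while the left side is at most $8/3$. If both pivots are $\pi$, write $w_{ij}=u_{ij}/u_{\pi j}$ and use
$$u_{ij}-u_{ij'}=u_{\pi j}(w_{ij}-w_{ij'})+w_{ij'}(u_{\pi j}-u_{\pi j'}).$$
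For $i\notin J_{j'}$, the last term is at most $\delta_{jj'}$ in absolute value. Hence $u_{\pi j}|w_{ij}-w_{ij'}|\le2\delta_{jj'}$ for dead $i$. By Lemma 3.2(a), the same quantity is at most $2s\delta_{jj'}$ for the $i$ in (3). The identity now gives (3).

*The slopes.* Let $p'=\sum_{i\in D}\gamma_iv_i$, with $\gamma$ uniform in $[-1,1]^D$, and put $\theta_j=p'_j/p_j\in[-2,2]$. For each pair, $|\theta_j-\theta_{j'}|<\delta_{jj'}/s^2$ has probability at most $1/s^2$. Choose $\gamma$ avoiding all these events. By (3), for live $i$ the map $\theta_j\mapsto u_{ij}$, over those $j$ with $i\notin J_j$, is well defined and $5s^3$-Lipschitz. It is bounded by $4/3$. Extend it to $\phi_i$ by linear interpolation, keeping it constant beyond the extreme points. ∎

### 3.3. Replacing Shifts by Derivatives.

By (2), the network on the plane spanned by $p,p'$ is a sum of ridge functions $G_j(y_1+\theta_jy_2)$, and unmarked live inputs shift their arguments. We will replace these shifts by differential operators of low order without changing the sign of the sum.

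**Notation:** In this subsection all functions and coefficients depend on an index $m\to\infty$, while $s$ is fixed. A sequence of functions is *tame* if its terms lie in one definable family. Tameness is preserved by arithmetic operations, differentiation and affine substitutions, with arbitrary coefficients depending on $m$. A derivative is set to $0$ where it does not exist.

Functions of $y=(y_1,y_2)$ are considered on a fixed open disc, and all bounds and limits are uniform on it. To *shrink* is to pass to a subsequence and a fixed smaller disc. We write $\varphi\lesssim\psi$ for $|\varphi|\le O(1)|\psi|$, and $\varphi\ll\psi$ for $|\varphi|\le o(1)|\psi|$. A *form* is a real homogeneous polynomial in two variables. Only finitely many functions and derivatives occur below, so we may shrink for each of them.

**Lemma 3.4.** *Let $\varphi$ be tame. After shrinking, the following hold.*

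*(a) $\varphi$ is as smooth as required, has constant sign in $\{-,0,+\}$, and is either bounded or tends to $\pm\infty$.*

*(b) If $\varphi$ is bounded, so are its derivatives. If $\varphi\to0$, so do its derivatives.*

*(c) Either $\varphi=0$, or $\kappa=|\nabla\varphi/\varphi|$ is bounded ($\varphi$ is* flat*), or $\kappa\to\infty$ ($\varphi$ is* steep*). If $\varphi$ is flat, then $\sup|\varphi|\lesssim\inf|\varphi|$ and its derivatives are $\lesssim\varphi$. If $\varphi$ is steep, define the unit vector $\omega$ by $\nabla\varphi=\kappa\omega\varphi$. Then, for forms $Q$ of degree $g$ with bounded coefficients,*
$$Q(\nabla)\varphi=(Q(\omega)+o(1))\,\kappa^g\varphi.\tag{4}$$

*Proof.* (a) Suppose sets from one definable family each fill a third of the disc. By Lemma 2.1 they contain discs of a fixed radius, so along a subsequence they contain a common disc. Apply this to the smooth locus given by (O3), and then to the largest of the three sign sets. Finally, pass to a subsequence on which a median $M$ of $|\varphi|$ is bounded or tends to infinity. Apply the same argument to $\{|\varphi|\le M\}$ or $\{|\varphi|\ge M\}$ respectively.

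(b) By the mean value theorem, a partial derivative of a bounded function cannot tend to $\pm\infty$ uniformly. So it is bounded, by (a). If $0\ne\varphi\to0$, apply this to $\varphi/\sup|\varphi|$.

(c) The trichotomy follows from (a). In the flat case $\log|\varphi|$ has bounded oscillation, and we apply (b) to $\varphi/\sup|\varphi|$.

In the steep case, (b) applied to $1/\kappa$ gives $\nabla\kappa=o(\kappa^2)$. Suppose a derivative of order $g$ equals $\psi\kappa^g\varphi$, with $\psi$ tame and bounded. Then $\nabla\psi$ is bounded by (b), so
$$\partial_i(\psi\kappa^g\varphi)=(\psi\omega_i+o(1))\kappa^{g+1}\varphi .$$
Induction on $g$ gives (4). ∎

Let $S(t)=\sum_{g=0}^{2s}t^g/g!$. At a minimum $t_0$ of $S$ we have $t_0\ne0$ and $S(t_0)=t_0^{2s}/(2s)!>0$. Hence $S(t)\ge c_s(1+t^{2s})$ on $\mathbb R$, for some $c_s>0$.

**Lemma 3.5.** *Let $E_A,E_B$ be forms of fixed degrees with sum $s$. Suppose they converge to coprime nonzero forms $\bar E_A,\bar E_B$, with $\bar E_A(0,1)\ne0$. Let $A,B$ be tame, with $E_A(\nabla)A=0$ and $E_B(\nabla)B=0$. For real numbers $\alpha\to0$, put*
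$$\tau\varphi(y)=\varphi(y+\alpha e_1),\qquad\sigma=S(\alpha\partial_1).$$
*After shrinking, $F=\tau A+B$ and $F'=\sigma A+B$ have the same sign.*

*Proof.* We identify forms with differential operators and make three observations.

First, every form of degree $2s$ or $2s+1$ lies in the ideal generated by the coprime forms $\bar E_A,\bar E_B$. Surjectivity of a linear map is an open condition. So a fixed form of either degree equals $Q_AE_A+Q_BE_B$, for forms $Q_A,Q_B$ with bounded coefficients.

Second, suppose $\varphi$ is steep and $E\varphi=0$, where $E\to\bar E\ne0$. By (4), $\bar E(\omega)\to0$. The disc is connected and $\bar E$ has finitely many zeros on the unit circle. So, along a subsequence, $\omega$ tends to one of them. We call it the *direction* of $\varphi$.

Third, if $\varphi$ is tame and $E_A\varphi=0$, then $\sigma\varphi$ has the sign of $\varphi$, and
$$\varphi(y)\ \lesssim\ \sigma\varphi(y)\ \lesssim\ \max_{|t|\le2s|\alpha|}|\varphi(y+te_1)|.\tag{5}$$
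Indeed, for flat $\varphi$ we have $\sigma\varphi=(1+o(1))\varphi$. For steep $\varphi$, $|\omega_1|$ is bounded away from zero, because $\bar E_A(0,1)\ne0$. Then (4) gives $\sigma\varphi=(S(t)+o(1+t^{2s}))\varphi$, with $t=\alpha\kappa\omega_1$. This proves the sign claim and the first inequality.

For the second inequality, Lemma 3.4(a) lets us assume that $|\partial_1^g\varphi|$ is monotone in $y_1$ for each $g\le2s$. Take the $g$-th finite difference of $\varphi$ with step $\pm\alpha$, in the direction in which $|\partial_1^g\varphi|$ does not decrease. By the mean value theorem, its absolute value is at least $|\alpha^g\partial_1^g\varphi(y)|$. This proves (5).

*Case 1: one of $F,F'$ is zero or flat.* Call it $F^*$. Put $\varphi=\partial_1^{2s+1}A$, and write $\partial_1^{2s+1}=Q_AE_A+Q_BE_B$. Then
$$\tau\varphi=Q_BE_BF,\qquad\sigma\varphi=Q_BE_BF'.$$
By Lemma 3.4(c) and (5), $\sup|\varphi|\lesssim\inf|F^*|$ on a smaller disc. On a still smaller disc, Taylor's theorem gives
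$$|F-F'|\le|\alpha|^{2s+1}\sup|\varphi|\ll F^*.$$
So the signs agree.

*Case 2: both are steep.* Let $L=(\partial_1^2+\partial_2^2)^s$, $\hat A=LA$ and $\hat B=LB$. By (4), $F$ has the sign of $LF=\tau\hat A+\hat B$, and $F'$ has the sign of $LF'=\sigma\hat A+\hat B$. Write $L=Q_AE_A+Q_BE_B$, so that
$$\hat B=Q_AE_AF,\qquad\tau\hat A=Q_BE_BF.$$
Since $E_AE_BF=0$, the direction of $F$ is a zero of $\bar E_A$ or of $\bar E_B$. By (4), either $\hat B\ll LF$ or $\tau\hat A\ll LF$. That is, $\hat B\ll\tau\hat A$ or $\tau\hat A\ll\hat B$.

If $\hat A$ and $\hat B$ are both steep, their directions are linearly independent, by coprimality. So we can always choose a short fixed vector $e$ with the following two properties. If $\hat A$ is steep, $e$ has negative inner product with its direction. If $\hat B$ is steep, $e$ has positive inner product with its direction. Whether these functions are zero, flat or steep, it follows that
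$$\hat A(y')\lesssim\hat A(y),\qquad\hat B(y)\lesssim\hat B(y')\qquad\text{when }y'-y=e+o(1).\tag{6}$$
Let $y$ range over a smaller concentric disc, so that all the points below lie in the current one.

*Case 2i: $\hat B\ll\tau\hat A$.* By (5) and (6),
$$\hat B(y)\lesssim\hat B(y+e)\ll\hat A(y+e+\alpha e_1)\lesssim\hat A(y)\lesssim\sigma\hat A(y).$$
So $LF$ and $LF'$ both have the sign of $\hat A$.

*Case 2ii: $\tau\hat A\ll\hat B$.* By (5) and (6),
$$\sigma\hat A(y)\lesssim\hat A(y-e+\alpha e_1)\ll\hat B(y-e)\lesssim\hat B(y).$$
So $LF$ and $LF'$ both have the sign of $\hat B$. ∎

It is classical that a product of directional derivatives annihilates a sum of ridge functions [3]. Our slopes may be arbitrarily close, so we must apply Lemma 3.5 one scale at a time.

- **Splitting Algorithm** (for $\theta_1,\dots,\theta_s\in[-2,2]$ and a function $\alpha:\mathbb R\to\mathbb R$)

1. Start with the cluster $C=\{\theta_1,\dots,\theta_s\}$, and set $\eta_C=1$ and $\alpha_C=\alpha(\min C)$.
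2. Recursively, for each cluster $C'$ with more than one element:

   (a) Cut $C'$ into two clusters at a largest gap between consecutive elements;

   (b) For each of these clusters $C$, let $\eta_C$ be the length of that gap, and set $\alpha_C=\alpha(\min C)-\alpha(\min C')$.
3. Output the polynomials $P_j(t)=\prod_{C\ni\theta_j}S(\alpha_Ct)$.

Each $\theta_j$ lies in at most $s$ clusters, so $\deg P_j\le2s^2$.

**Lemma 3.6.** *Suppose that the supremum norm and the Lipschitz constant of $\alpha$ tend to $0$. Let $G_1,\dots,G_s$ be tame sequences of functions of one variable. After shrinking,*
$$\sum_jG_j\big(y_1+\theta_jy_2+\alpha(\theta_j)\big)\qquad\text{and}\qquad\sum_j\big[P_j(\tfrac d{dt})G_j\big](y_1+\theta_jy_2)$$
*have the same sign.*

*Proof.* Pass to a subsequence on which the clusters, as sets of indices, are fixed. The gaps cut do not increase along the recursion. Hence each cluster $C$ is at distance at least $\eta_C$ from the remaining slopes. We also have
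$$\operatorname{diam}C\le4s\eta_C,\qquad\eta_C\le4,\qquad\alpha_C=o(\eta_C),\qquad\alpha(\theta_j)=\sum_{C\ni\theta_j}\alpha_C.$$

Pass from the first sum to the second one cluster at a time. At the step for $C$, replace the shift by $\alpha_C$ with $S(\alpha_C\,d/dt)$ in each term with $\theta_j\in C$. Shrink so that all the ridge functions involved are smooth enough and all the intermediate sums have constant sign. It now suffices to show, along a subsequence, that consecutive sums have the same sign at some point of this disc.

For the step at $C$, let $A$ be the sum of the terms with $\theta_j\in C$, with the operator belonging to $C$ omitted. Let $B$ be the sum of the other terms. With $y^0$ the centre of the disc, substitute
$$y_1=y_1^0+\eta_C\tilde y_1-(\min C)\tilde y_2,\qquad y_2=y_2^0+\tilde y_2.$$
A fixed small disc in $\tilde y$ maps into our disc. The shift becomes $\tilde\alpha=\alpha_C/\eta_C\to0$, and $\alpha_C\,\partial/\partial y_1=\tilde\alpha\,\partial/\partial\tilde y_1$.

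The slopes become $\tilde\theta_j=(\theta_j-\min C)/\eta_C$. Those from $C$ lie in $[0,4s]$, and every other slope is at distance at least $1$ from them. In the new coordinates, term $j$ is annihilated by
$$(\partial_2-\tilde\theta_j\partial_1)\big/\sqrt{1+\tilde\theta_j^2}.$$
Let $E_A$ and $E_B$ be the products of these operators over the terms of $A$ and of $B$, an empty product being $1$. Along a subsequence they converge to coprime forms, with $\bar E_A(0,1)\ne0$. Lemma 3.5 supplies the required point. ∎

### 3.4. Partially Ordered Rules.

The *sign-rank* of a matrix with entries $\pm1$ is the least rank of a real matrix with that strict sign pattern. Let $f:\{0,1\}^d\to\{-1,1\}$, and divide $[d]$ into two sets $I_1,I_2$. Write $\xi=(X,Y)$ for the parts of $\xi$ on $\Lambda\cap I_1$ and $\Lambda\cap I_2$. Let $M_\Lambda$ be the matrix with entries $f_\Lambda(X,Y)$.

**Theorem 3.2.** *Let $h$ be tame and $s\ge1$. Suppose that, for infinitely many $m$, some network with $s$ hidden neurons realizes $f^{(m)}$. Then, for at least $3/4$ of the partitions, $M_\Lambda$ has sign-rank at most $2^{20}d^6s^{15}$.*

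*Proof.* Take $K$ from Lemma 3.3. By Lemma 3.1, there is a sequence of networks satisfying (1) with $R=2KN$, where $N\to\infty$. Apply Lemma 3.3 to each. Along a subsequence, the partitions that it provides and their sets $J_j$ are always the same. Fix one of these partitions.

For $y$ in the unit disc, (1) says that $\Phi(z)$ has sign $f_\Lambda(\xi)$ at
$$z=z^0+N(y_1p+y_2p')+\sum_{i\in\Lambda}\xi_iv_i.$$
Put $\alpha^X=N^{-1}\sum_{i\in\Lambda\cap I_1}\xi_i\phi_i$, and define $\alpha^Y$ likewise. Their supremum norms and Lipschitz constants tend to $0$. By (2),
$$\Phi(z)=\sum_{j=1}^sG_{j,\xi}\big(y_1+\theta_jy_2+\alpha^X(\theta_j)+\alpha^Y(\theta_j)\big),$$
where
$$G_{j,\xi}(t)=\frac{a_0}s+a_j\,h\Big(z_j^0+\sum_{i\in J_j}\xi_i\big(v_{ij}-p_j\phi_i(\theta_j)\big)+Np_jt\Big).$$
The sequence $G_{j,\xi}$ is tame, and it depends on $\xi$ only through the coordinates in $J_j$.

Let $P_j^X$ and $P_j^Y$ be the outputs of the Splitting Algorithm for $\alpha^X$ and $\alpha^Y$. For each of the finitely many $\xi$ in turn, apply Lemma 3.6 twice. The first application is to $G_{j,\xi}(t+\alpha^Y(\theta_j))$ and $\alpha^X$. The second is to $P_j^X(d/dt)G_{j,\xi}$ and $\alpha^Y$. We obtain one network and one point $y$, at which all the required derivatives exist, such that for all $X,Y$,
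$$f_\Lambda(X,Y)=\operatorname{sign}\sum_{j=1}^s\big[P_j^X(\tfrac d{dt})P_j^Y(\tfrac d{dt})G_{j,\xi}\big](y_1+\theta_jy_2).\tag{7}$$

Consider term $j$ of (7), on the rows with a given restriction of $X$ to $J_j$. On these rows $P_j^Y(d/dt)G_{j,\xi}$ depends only on $Y$. Expanding $P_j^X$ in monomials therefore writes the term as a sum of at most $2s^2+1$ products of a function of $X$ and a function of $Y$. The sum in (7) thus has rank at most
$$s\,(8ds^2)^6(2s^2+1)\le2^{20}d^6s^{15}.\qquad∎$$

**Theorem 3.3.** *There are absolute constants $c>0$ and $k_0$ with the following property. Let $h$ be tame, let $k\ge k_0$, and let $m$ be sufficiently large in terms of $h$ and $k$. Then every network that computes the literal $x$ of $\mathcal P(k,m)$ has more than $2^{ck}=2^{\Omega(q^{1/3})}$ hidden neurons.*

*Proof.* Razborov and Sherstov [17] proved that the sign matrix of
$$\bigwedge_{i=1}^k\bigvee_{j=1}^{k^2}(X_{ij}\wedge Y_{ij})\tag{8}$$
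has sign-rank $2^{\Omega(k)}$.

Suppose that $s=\lfloor2^{ck}\rfloor$ hidden neurons suffice for infinitely many $m$. Set every $A_i$ to true, and fix any input that occurs in no body. Apply Theorem 3.2 to the $d=32k^3$ blocks, with the $B_{ij}$ in $I_1$ and the $C_{ij}$ in $I_2$.

For a random partition and a fixed $i$, count the $j$ for which both $B_{ij}$ and $C_{ij}$ are live. This count has mean $4k^2$ and variance $3k^2$. By Chebyshev's inequality, it is below $k^2$ with probability at most $1/(3k^2)$. So at least $2/3$ of the partitions leave $k^2$ such $j$ for every $i$, and one of these also satisfies the conclusion of Theorem 3.2.

For this partition, keep $k^2$ live pairs for each $i$ and make all other blocks false. This exhibits the matrix of (8), up to a global sign, as a submatrix of $M_\Lambda$. Hence
$$2^{20}(32k^3)^6\,2^{15ck}\ge2^{\Omega(k)},$$
which is false for small $c$ and large $k$. ∎

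A theorem of Klivans and Servedio shows that the power $1/3$ cannot be raised.

**Theorem 3.4.** *Suppose $h$ has distinct finite limits at $\pm\infty$. For every program with $q\ge2$ rules and every superiority relation, some network with $2^{O(q^{1/3}\log^2q)}$ hidden neurons computes $T_{\mathcal P_\succ}$.*

*Proof.* In terms of the $q$ bits that record which rules are applicable, the derivation of a given head is a DNF with at most $q$ terms. By [9], such a DNF is the strict sign of a real polynomial of degree $O(q^{1/3}\log q)$ on $\{0,1\}^q$. There are $2^{O(q^{1/3}\log^2q)}$ monomials of at most this degree. Each is a conjunction of rule bodies, and hence a threshold function of the inputs. Up to an affine change of its output, one hidden neuron with large weights approximates it as closely as we wish. Close enough approximations preserve all the signs. ∎

The translation in [1] allows any increasing activation function. A last example, in the spirit of Maiorov and Pinkus [12], shows that monotonicity could not replace tameness in Theorem 3.3.

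**Example 3.2.** *Let $h(t)=\tanh t+\epsilon(t)$. Here $\epsilon$ is smooth and bounded, vanishes for $t\le0$, and satisfies $|\epsilon'|<\tanh'$. Choose it so that the signs of $\epsilon(1),\epsilon(2),\dots$ contain every finite word over $\{-,+\}$. Then $h$ is smooth, bounded and strictly increasing, and $h(t)+h(-t)=\epsilon(t)$ for $t>0$. Let $t$ be the input, read as a binary number, plus a suitable integer. Two hidden neurons then compute any prescribed Boolean function.*

## 4. CONCLUSION

For the tanh networks of [1], linear orders on $q$ rules cost $q$ hidden neurons in the worst case. Partial orders cost between $2^{\Omega(q^{1/3})}$ and $2^{O(q^{1/3}\log^2q)}$, and the lower bound needs only two levels of priority. It survives unlimited precision and any other tame choice of activation. It does depend on computing the consequence operator in one pass through one hidden layer. With two hidden layers, $2q$ neurons suffice: one layer tests which rules are applicable, and the next tests which are not overridden.

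Our proof passes to subsequences and gives no explicit value for the body length $m$. Finding one is the main question left open. A value polynomial in $q$, even for the step activation, would settle the open problem of superpolynomial lower bounds for depth-two threshold circuits.
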